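# The Exact Memory Overhead of Near-Optimal Federated Ensemble Distillation with Small Random Cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ensemble distillation with density-based weights is near-optimal when all clients participate at once. Under client sampling, the server must instead carry what it has learned from round to round. We determine how much it must carry. We consider binary labels, a class of $2^d$ models, stateless clients, fresh random cohorts of size $o(d)$, and $2^{o(d)}$ rounds. Computation, the clients' input distributions and the participation history are free, and the remaining server state has $\kappa d$ bits. Up to an arbitrarily small additive error, the best worst-case approximation factor for $\kappa>1$ is exactly $\sqrt\kappa/(\sqrt\kappa-1)$ under $\ell_1$ loss. Under cross-entropy, with ensemble outputs, it is exactly $\kappa/(\kappa-1)$. For $\kappa\le1$, no constant factor is achievable. In this regime, therefore, no weighting method makes a server that keeps one model, or negligibly more, near-optimal. The lower bound uses $2^{O(d)}$ clients. Its proof shows that hypercontractivity survives arbitrary rewriting of the server's memory.

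## 1. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [1]. A central difficulty is that the clients' distributions differ. Federated ensemble distillation responds by labeling server-side inputs with a weighted ensemble of client models and fitting the server model to those labels. Proposed weights are uniform [2], based on logit variance [3], or based on discriminator outputs [4].

Jang, Park and Lee [5] gave this approach a guarantee. Their algorithm, FedGO, recovers the clients' relative densities from discriminators. The resulting ensemble of all locally optimal models is at least as good as the best single model. Under $\ell_1$ loss, ideal distillation of this ensemble loses a factor of at most 3.

That analysis concerns the ensemble of all clients. The algorithm, however, samples a cohort in each round, and the only label-dependent object that survives the round is the server model. It is natural to hope that better weights close this gap. The discriminators tell the server where earlier clients had their data, so it could use its previous model as a teacher in those regions. We show that with small cohorts no such repair works in general, and we find the exact price of one that does. Our contributions are as follows.

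- **A lower bound for every weighting method.** We construct federations of $2^{O(d)}$ stateless clients, with $d$-bit models, in which the best model has error below 1%. Every algorithm that keeps one model and samples at most $d/100$ clients per round has worst-case error $1/2-o(1)$, even after $2^{\Omega(d)}$ rounds.
- **The exact trade-off.** With cohorts of size $o(d)$, subexponentially many rounds and unrestricted computation, we determine the best factor for each budget of $\kappa d$ bits. We do so for binary labels under both $\ell_1$ loss and cross-entropy. Under $\ell_1$ loss, the threshold for factor 3 is $9/4$ models' worth of state.
- **Optimal distillation without forming the ensemble.** The same $\ell_1$ trade-off governs the distillation loss in the bound of [5]. It is attained when sampled clients reveal only their locally optimal models.

## 2. System Model and Related Work

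**Federated Learning.** There are $K$ equally weighted clients with input distributions $p_1,\dots,p_K$ on $\mathcal X$, whose average is $p$. They share a labeling $y:\mathcal X\to\{0,1\}$. The class $\mathcal H$ has at most $2^d$ models, so one model occupies $d$ bits. Write
$$\mathcal L_p(h)=\mathbf E_p[l(h(x),y(x))],\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\mathcal L_p(h).$$
We consider two losses:

- the $\ell_1$ loss $l(z,y)=|z-y|$, for $\{0,1\}$-valued models, as in the theory of [5];
- the cross-entropy $l(z,y)=-y\log_2z-(1-y)\log_2(1-z)$, for $[0,1]$-valued models.

Under $\ell_1$ loss we also write $\mathcal L_p(h,h')=\mathbf E_p|h(x)-h'(x)|$.

**Federated Ensemble Distillation.** Let $h^*_{p_k}$ minimize $\mathcal L_{p_k}$ over $\mathcal H$, with ties broken by a fixed rule. The ideal FedGO ensemble is
$$\bar h=\sum_{k=1}^K w_k^*h^*_{p_k},\qquad w_k^*(x)=\frac{p_k(x)}{\sum_jp_j(x)}.$$
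This is the distribution-weighted rule of Mansour, Mohri and Rostamizadeh [6]. It satisfies $\mathcal L_p(\bar h)\le\mathrm{OPT}$ [5, Theorem 3.4]. Under $\ell_1$ loss, when distillation uses the distribution $p$, Corollary 3.3 of [5] reads
$$\mathcal L_p(h)\le\mathrm{OPT}+\mathcal L_p(h,\bar h).\tag{1}$$
The triangle inequality gives $\min_{h\in\mathcal H}\mathcal L_p(h,\bar h)\le2\,\mathrm{OPT}$, which yields the factor 3 mentioned above.

**Client Sampling and Server State.** The cohorts $A^1,\dots,A^T$ are independent, uniformly random $m$-subsets of $[K]$. The *free information* in round $t$ is
$$\mathcal I_t=(\mathcal H,\ p_1,\dots,p_K,\ \omega,\ A^1,\dots,A^t),$$
where $\omega$ is an unlimited random seed independent of the cohorts. The labeling is fixed before the seed and the cohorts are drawn.

**Definition 2.1.** A *$B$-bit algorithm* starts from a fixed state $s_0\in\{0,1\}^B$. Its state $s_t\in\{0,1\}^B$ is an arbitrary function of $s_{t-1}$, of $\mathcal I_t$, and of the labeled distributions of the clients in $A^t$. Its output is a predictor $\hat h:\mathcal X\to[0,1]$ determined by $(s_T,\mathcal I_T)$.

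Generators, discriminators and distillation inputs are built without labels, so they are free. Hence Algorithm 2 of [5] is a $d$-bit algorithm. It remains one under any change to its weights, local training or distillation objective. Stored past models and optimizer buffers count toward $B$.

**Learning with Bounded Memory.** Raz [7] proved that learning parities needs $\Omega(d^2)$ bits or exponentially many samples. Garg, Kothari, Liu and Raz [8] strengthened this for noisy labels, and recent work studies the dependence on noise further [9, 10]. Chen, Papadimitriou and Peng [11] proved memory bounds for realizable continual learning.

These bounds charge the learner for remembering inputs. They are relevant to a server that forgets who participated, but they do not transfer to Definition 2.1. Under $\ell_1$ loss, storing $O(d/\epsilon^2)$ labels of freely available inputs already gives error $\mathrm{OPT}+\epsilon$. If $\mathrm{OPT}=0$, then $d$ bits suffice, because one consistent model reproduces all past labels. Our question concerns the exact constant in front of $d$ when $\mathrm{OPT}>0$. It also differs from that of Dubey and Huo [12], who study the bandwidth spent on transmitted logits.

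**Strong Data Processing.** One bit computed from uniform labels carries at most $\rho^2$ bits about a $\rho$-correlated sequence, and weak descriptions approach this rate [13, 14]. Related inequalities give sharp communication bounds for agreement [15] and correlation estimation [16]. This is the closest earlier source of our constants.

In those problems, the two sequences belong to different parties and all exchanged bits are counted. Our algorithm sees each label together with every model's prediction, and it may overwrite its memory exponentially many times. Total communication is therefore not bounded, and a different argument is needed.

## 3. Proposed Method

Section 3.1 states the bounds, and Section 3.2 describes the algorithm for $\ell_1$ loss. Full proofs are in the appendices. Throughout, implicit constants and the meaning of "large $d$" depend only on the fixed parameters $\kappa,\xi,\epsilon$.

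### 3.1 Theoretical Results

#### 3.1.1 Lower Bound for Arbitrary Client Weighting

**Theorem 3.1.** Fix $\kappa>1$, $\xi\in(0,1)$ and one of the two losses. Put $\delta=2^{-\xi^2d/50}$. For large $d$, there are a class with $|\mathcal H|\le2^d$ and $K=\lceil2^{16\kappa d}\rceil$ client distributions with the following property. If
$$B+m\le(1-\xi)\kappa d\qquad\text{and}\qquad Tm\le1/\delta,$$
then for every $B$-bit algorithm there is a labeling for which $\bar h=y$ and
$$
\begin{aligned}
\ell_1\text{ loss:}&\quad \mathrm{OPT}\le\tfrac12(1-\kappa^{-1/2})+2^{-d},&& \mathbf E\,\mathcal L_p(\hat h)\ge\tfrac12-\delta;\\
\text{cross-entropy:}&\quad \mathrm{OPT}\le1-\kappa^{-1}+2^{-d},&& \mathbf E\,\mathcal L_p(\hat h)\ge1-\delta.
\end{aligned}
$$

Thus the full FedGO ensemble is perfect, while the server does essentially no better than predicting $1/2$. Taking $\kappa=1.04$ and $\xi=0.02$ gives the example in the introduction.

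The proof is in Appendix A, and we outline it here. Each client holds one input, and the labels are a noisy version of a hidden random model. We track a hypercontractive norm of the channel from the hidden model to the server state. Overwriting the state cannot increase this norm. A new label barely increases it, provided that no state strongly favors one model. Conversely, a bounded norm and a small state space make such favoritism unlikely. These two facts sustain each other for exponentially many steps. Discarding the rare paths that favor one model is an idea from Raz [7].

#### 3.1.2 Matching Upper Bound and Exact Trade-off

**Theorem 3.2.** Fix $\kappa>1$ and $\epsilon\in(0,1)$, and let $d$ be large. Consider any class with $|\mathcal H|\le2^d$, any client distributions, and any $1\le m\le K$. Each of the following guarantees is achieved, for all labelings, by an algorithm with $B\le\kappa d+O(\sqrt d)$ and $T=O(d)$.

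(a) Under $\ell_1$ loss, $\hat h\in\mathcal H$ and
$$\mathbf E\,\mathcal L_p(\hat h)\le\frac{\sqrt\kappa}{\sqrt\kappa-1}\,\mathrm{OPT}+\epsilon.$$

(b) Under $\ell_1$ loss, with sampled clients revealing only $h^*_{p_k}$, we have $\hat h\in\mathcal H$ and
$$\mathbf E\,\mathcal L_p(\hat h,\bar h)\le\frac{\sqrt\kappa}{\sqrt\kappa-1}\,\min_{h\in\mathcal H}\mathcal L_p(h,\bar h)+\epsilon.$$

(c) Under cross-entropy, $\hat h$ is a convex combination of models in $\mathcal H$ and the constant $1/2$, and
$$\mathbf E\,\mathcal L_p(\hat h)\le\frac{\kappa}{\kappa-1}\,\mathrm{OPT}+\epsilon.$$

The proof is in Appendix B. To combine the two theorems, we make the following definition.

**Definition 3.3.** A factor $\alpha\ge1$ is *achievable at budget $\kappa$* if, for every $\epsilon>0$, there are $m(d)=o(d)$ and $T(d)=2^{o(d)}$ such that the following holds for large $d$. Every class with $|\mathcal H|\le2^d$ and every family of $K\ge m$ client distributions admit a $\lfloor\kappa d\rfloor$-bit algorithm with $\mathbf E\,\mathcal L_p(\hat h)\le\alpha\,\mathrm{OPT}+\epsilon$ for all labelings. Let $\alpha^*(\kappa)$ be the infimum of the achievable factors.

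**Corollary 3.4.** For $0<\kappa\le1$, we have $\alpha^*(\kappa)=\infty$ under both losses. For $\kappa>1$,
$$\alpha^*(\kappa)=\frac{\sqrt\kappa}{\sqrt\kappa-1}\quad(\ell_1\text{ loss}),\qquad\alpha^*(\kappa)=\frac{\kappa}{\kappa-1}\quad(\text{cross-entropy}).$$
The $\ell_1$ statements also hold when the objective is the distillation loss $\mathcal L_p(\cdot,\bar h)$ in (1).

*Proof.* For the upper bounds, apply Theorem 3.2 with $\kappa'\in(1,\kappa)$ and let $\kappa'\uparrow\kappa$.

For the lower bounds, take $\kappa'>\max\{\kappa,1\}$ and choose $\xi$ with $(1-\xi)\kappa'>\kappa$. Theorem 3.1 applies for large $d$. Letting $d\to\infty$ and then $\epsilon\to0$ gives $\alpha(1-\kappa'^{-1/2})\ge1$ under $\ell_1$ loss and $\alpha(1-\kappa'^{-1})\ge1$ under cross-entropy. Now let $\kappa'\downarrow\max\{\kappa,1\}$.

The last claim follows from Theorem 3.2(b) and the identity $\bar h=y$ in Theorem 3.1. ∎

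*Table 1. Optimal factors $\alpha^*(\kappa)$, rounded. The first column is the budget of FedGO.*

| State, in models ($\kappa$) | 1 | 1.1 | 1.5 | 2 | 2.25 | 4 |
|---|---|---|---|---|---|---|
| $\ell_1$ loss | $\infty$ | 21.5 | 5.45 | 3.41 | 3 | 2 |
| Cross-entropy | $\infty$ | 11 | 3 | 2 | 1.8 | 1.33 |

### 3.2 Proposed Algorithm: Distillation from Compressed Noisy Labels

The server replaces each label by a weakly correlated bit and runs multiplicative weights [17] on these bits. It compresses the bits against the predictions of its current ensemble, using rejection sampling in the manner of Harsha et al. [18]. While the ensemble is worse than the target factor, each stored bit raises the base-2 logarithm of the best model's weight by at least about $1/\kappa$ on average. The total rise cannot exceed $d$.

Encode labels and predictions as $\pm1$, and set
$$\rho=\kappa^{-1/2},\qquad\beta=\sqrt{\epsilon\rho(1-\rho)/8},\qquad b=\lceil\sqrt d\,\rceil.$$
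Let $T$ be the least multiple of $b$ with $T\ge d/(4\beta^4)$. For inputs $x_t$ and bits $u_t\in\{\pm1\}$, define distributions $\pi_t$ on $\mathcal H$ and predictions $\mu_t$ by
$$\pi_t(h)\propto\prod_{s\le t}\bigl(1+\rho\beta u_sh(x_s)\bigr),\qquad\mu_t=\sum_h\pi_{t-1}(h)h(x_t).\tag{2}$$

**Algorithm 1.**

1. In round $t$, use the seed to draw a uniform $k\in A^t$ and an input $x_t\sim p_k$. Buffer $y_t=y(x_t)$ for part (a), or $y_t=h^*_{p_k}(x_t)$ for part (b).
2. After each block of $b$ rounds, keep the earlier bits fixed and define two distributions on the block's bits:
$$P(u)=\prod_{t\in\text{block}}\frac{1+\beta u_ty_t}2,\qquad Q(u)=\prod_{t\in\text{block}}\frac{1+\beta u_t\mu_t}2.$$
3. From a fresh part of the seed, generate independent $Z_1,Z_2,\ldots\sim Q$. Use Lemma B.1 to choose $j^*$ with $Z_{j^*}\sim P$, and take $Z_{j^*}$ as the block's bits.
4. If $j^*>4^b$, abort and output a fixed model. Otherwise, append a prefix-free code for $j^*$ to the state and clear the buffer.
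5. Freeze the state when the stored codes total at least $\kappa d$ bits, or when $t=T$. Call this time $\tau$. Draw $t$ uniformly from $[\tau]$ and output $\hat h\sim\pi_{t-1}$.

Since $\mu_t$ depends only on bits before $u_t$, $Q$ is a probability distribution. It does not involve the buffered labels. The server can therefore regenerate all past bits, block by block, from the stored indices and the free information.

## 4. Conclusion

We determined the worst-case trade-off between server state and approximation factor for small random cohorts of stateless clients. In this regime, perfect discriminators and arbitrary weights do not give a constant factor with one model's worth of state. Any fixed fraction of additional state does, and Corollary 3.4 gives the best possible factor. Limitations are discussed in Appendix C.

## Appendix A. Proof of Theorem 3.1

Set
$$N=2^d,\qquad W=2^{\lfloor(1-\xi)\kappa d\rfloor},\qquad R=N^{1-\xi/2},$$
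$$\lambda=\xi/8,\qquad q=1+\lambda,\qquad a=1+\lambda/\kappa,\qquad a'=\frac a{a-1},\qquad\eta=N^{-3\lambda^2}.$$
Let $\nu$ be a finitely supported symmetric distribution on $[-1,1]$, independent of $d$, with second moment $1/\kappa$. We prove four lemmas and then the theorem.

The first lemma is the two-point hypercontractive inequality. The cases we use are known [19, 20], and we include the short proof.

**Lemma A.1.** For $V\sim\nu$ and $c_+,c_-\ge0$,
$$\mathbf E\Bigl(\frac{1+V}2c_++\frac{1-V}2c_-\Bigr)^q\le\Bigl(\frac{c_+^a+c_-^a}2\Bigr)^{q/a}.$$

*Proof.* By homogeneity and continuity, assume $c_\pm=1\pm z$ with $|z|<1$. For $j\ge1$, we have $\mathbf EV^{2j}\le1/\kappa$. Since $1<a\le q\le2$,
$$0\le\frac1\kappa\binom q{2j}=\frac{q(a-1)}{(2j)!}\prod_{i=2}^{2j-1}(i-q)\le\frac qa\binom a{2j}.$$
The odd moments of $V$ vanish. The binomial series and Bernoulli's inequality now give
$$\mathbf E(1+zV)^q\le1+\frac qa\sum_{j\ge1}\binom a{2j}z^{2j}\le\Bigl(1+\sum_{j\ge1}\binom a{2j}z^{2j}\Bigr)^{q/a},$$
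which is the claim. ∎

A *pair* $(P,Q)$ on a finite set $\mathcal S$ consists of a nonnegative matrix $P$ on $[N]\times\mathcal S$ with row sums at most 1, and a probability vector $Q$ on $\mathcal S$. Write $\|f\|_{a,Q}=(\sum_sQ(s)|f(s)|^a)^{1/a}$, and define
$$\Gamma(P,Q)=\sup\Bigl\{\frac1N\sum_i(Pf)(i)^q:\ f\ge0,\ \|f\|_{a,Q}\le1\Bigr\}.$$
A pair on $[W]$ is *admissible* if $\Gamma(P,Q)\le2$ and $P(i,s)\le RQ(s)$ for all $i,s$.

For $v\in[-1,1]^N$, appending one label gives a pair on $\mathcal S\times\{\pm1\}$:
$$P^v(i,(s,e))=P(i,s)\frac{1+ev(i)}2,\qquad Q^+(s,e)=\frac{Q(s)}2.$$
Define
$$\Psi(P,Q,v)=\bigl(\Gamma(P^v,Q^+)-\Gamma(P,Q)\bigr)_++\sum_s\Bigl|\frac1N\sum_iP(i,s)v(i)\Bigr|.$$
The first term is the increase in $\Gamma$. The second measures how well the state predicts the new label.

**Lemma A.2.** If $(P,Q)$ is admissible and $V\sim\nu^N$, then $\mathbf E\,\Psi(P,Q,V)\le8\sqrt{a'}\,N^{-\lambda}$.

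*Proof.* Discard the states with $Q(s)=0$. Let $\mathcal F=\{f\ge0:\|f\|_{a,Q^+}\le1\}$. For $f\in\mathcal F$, put
$$g(s)=\Bigl(\frac{f(s,1)^a+f(s,-1)^a}2\Bigr)^{1/a},$$
so that $\|g\|_{a,Q}\le1$. Apply Lemma A.1 with $c_\pm=\sum_sP(i,s)f(s,\pm1)$, followed by the triangle inequality for the $\ell_a$ norm on $\mathbb R^2$. This gives $\mathbf E(P^Vf)(i)^q\le(Pg)(i)^q$. Hence the first term of $\Psi$ is at most
$$D=\sup_{f\in\mathcal F}\frac1N\sum_i\bigl[(P^Vf)(i)^q-\mathbf E(P^Vf)(i)^q\bigr],$$
which is nonnegative because $0\in\mathcal F$.

The $i$-th summand depends only on $V(i)$. Also, $P^V\le2RQ^+$ implies $0\le P^Vf\le2R$, and $z\mapsto z^q$ is $q(2R)^\lambda$-Lipschitz on this range. Let $\sigma_i$ be independent uniform signs. Symmetrization, followed by the contraction inequality [21] conditionally on $V$, gives
$$\mathbf ED\le2q(2R)^\lambda\ \mathbf E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_i(P^Vf)(i).\tag{3}$$

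Put $r_i=P^V(i,\cdot)/Q^+$ and $\bar r(s)=\frac1N\sum_iP(i,s)/Q(s)$. By Hölder's inequality, the supremum in (3) is at most $\|\frac1N\sum_i\sigma_ir_i\|_{a',Q^+}$. Admissibility gives
$$\sum_ir_i(s,e)^2\le4RN\bar r(s).$$
By duality and Jensen's inequality,
$$\|\bar r\|_{a',Q}=\sup_{g\ge0,\ \|g\|_{a,Q}\le1}\frac1N\sum_i(Pg)(i)\le\Gamma(P,Q)^{1/q}\le2.$$
Since $a'\ge2$, Khintchine's inequality states that $(\mathbf E|\sum_i\sigma_ic_i|^{a'})^{1/a'}\le\sqrt{a'}(\sum_ic_i^2)^{1/2}$. Applying it at each $(s,e)$, after Jensen's inequality, yields
$$\mathbf E\Bigl\|\frac1N\sum_i\sigma_ir_i\Bigr\|_{a',Q^+}\le2\sqrt{\frac{a'R}N}\,\|\bar r\|_{a'/2,Q}^{1/2}\le2\sqrt{\frac{2a'R}N}.$$
Now $\sqrt{R/N}=N^{-2\lambda}$, $R^\lambda\le N^\lambda$ and $\lambda\le1/8$. So (3) gives $\mathbf ED\le7\sqrt{a'}N^{-\lambda}$.

Finally, the $V(i)$ are independent and centered. The second term of $\Psi$ therefore has expectation at most
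$$\sum_s\frac1N\Bigl(\sum_iP(i,s)^2\Bigr)^{1/2}\le\sum_sQ(s)\sqrt{\frac{R\,\bar r(s)}N}\le\sqrt{\frac RN}\le N^{-\lambda},$$
where we used $\sum_sQ(s)\bar r(s)\le1$. ∎

Next we fix one finite population that works against all algorithms.

**Lemma A.3.** For large $d$, there are $v_1,\dots,v_K\in(\operatorname{supp}\nu)^N$ such that:

(i) $\frac1K\sum_k\Psi(P,Q,v_k)\le\eta$ for every admissible pair;

(ii) every $v_k$ takes all values in $\operatorname{supp}\nu$;

(iii) for every $i$, the fraction of $k$ with $v_k(i)=0$ is at most $\nu(0)+1/N$.

*Proof.* Draw the $v_k$ independently from $\nu^N$, and note that $K\ge(NW)^8$. Property (ii) fails with probability at most $Ke^{-\Omega(N)}$. Property (iii) fails with probability at most $Ne^{-2K/N^2}$. Both bounds tend to zero.

For (i), put $M(i,s)=P(i,s)Q(s)^{-1/a}\in[0,N]$, with $M(i,s)=0$ when $Q(s)=0$. Substituting $g=fQ^{1/a}$ gives
$$\Gamma(P,Q)=\sup\Bigl\{\frac1N\sum_i(Mg)(i)^q:\ g\ge0,\ \sum_sg(s)^a\le1\Bigr\}.$$
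The same formula gives $\Gamma(P^v,Q^+)$ when $M$ is replaced by the matrix with entries $2^{1/a-1}(1+ev(i))M(i,s)$. That matrix has $2W$ columns and entries at most $2N$. Thus, for each $v$, $\Psi$ is a function of $(M,P)$ with values in $[0,\Lambda]$ that is $\Lambda$-Lipschitz in the maximum norm, where $\Lambda=40(NW)^2$.

The points $(M,P)$ arising from admissible pairs contain a $1/(\Lambda N)$-net of size at most $(\Lambda N^2+1)^{2NW}$. At each net point, Hoeffding's inequality shows that the average of $\Psi$ exceeds its mean by $1/N$ with probability at most
$$\exp\bigl(-2K/(\Lambda N)^2\bigr)\le\exp\bigl(-(NW)^2/800\bigr).$$
The union bound over the net tends to zero. By Lemma A.2, with probability tending to one, every admissible pair has average at most $8\sqrt{a'}N^{-\lambda}+2/N\le\eta$. ∎

**Lemma A.4.** Fix the vectors of Lemma A.3 and an integer $J\ge1$. Let $I\in[N]$ and $k_1,\dots,k_{J+1}\in[K]$ be independent and uniform. Given these, let $Y_j\in\{\pm1\}$ be independent with means $v_{k_j}(I)$. Suppose that $S_0\in[W]$ is fixed and
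$$S_j=F_j(S_{j-1},Y_j,k_1,\dots,k_j)\in[W].$$
Then every $[-1,1]$-valued function $\phi$ satisfies
$$\mathbf E[\phi(S_J,k_1,\dots,k_{J+1})Y_{J+1}]\le4J\eta.$$

*Proof.* We construct pairs $(P_j,Q_j)$ that depend only on $k_1,\dots,k_j$. Let $Q_0$ and every row of $P_0$ be the point mass at $S_0$, so that $\Gamma(P_0,Q_0)=1$. At step $j$, push $(P_{j-1}^{v_{k_j}},Q_{j-1}^+)$ forward through $F_j$ to obtain $(P_j',Q_j)$. Obtain $P_j$ by setting to zero every entry with $P_j'(i,s)>RQ_j(s)$.

*The norm stays bounded.* Pushing forward cannot increase $\Gamma$, since test functions can be composed with $F_j$. Deleting entries cannot increase it either. With $\Psi_j=\Psi(P_{j-1},Q_{j-1},v_{k_j})$, we obtain
$$\Gamma(P_j,Q_j)\le\Gamma(P_j',Q_j)\le1+\Psi_1+\dots+\Psi_j.$$
Let $E_j$ be the event $\Psi_1+\dots+\Psi_j\le1$, with $E_0$ certain. On $E_{j-1}$, the pair $(P_{j-1},Q_{j-1})$ is admissible. Since $k_j$ is independent of the past, Lemma A.3 gives $\mathbf E[1_{E_{j-1}}\Psi_j]\le\eta$. If $E_J$ fails, then $\sum_{j\le J}1_{E_{j-1}}\Psi_j>1$. Markov's inequality gives $\Pr(E_J^c)\le J\eta$.

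*Little mass is deleted.* Work on $E_j$. States with $Q_j(s)=0$ carry no mass, because $P_j'\le2RQ_j$. For any other state $s$, the test function $Q_j(s)^{-1/a}1_{\{s\}}$ shows that
$$\frac1N\sum_iP_j'(i,s)^q\le2Q_j(s)^{q/a}.$$
Put $\theta=q(a-1)/a$. Then $q/a-\lambda=1-\theta$ and $0<\theta\le q\lambda/\kappa<1$. The mass deleted at step $j$, averaged over rows, is at most
$$\sum_s\frac{\frac1N\sum_iP_j'(i,s)^q}{(RQ_j(s))^\lambda}\le2R^{-\lambda}\sum_sQ_j(s)^{1-\theta}\le2R^{-\lambda}W^\theta\le2N^{\lambda[(1-\xi)q-1+\xi/2]}\le2\eta.$$
The last step uses $(1-\xi)q-1+\xi/2\le\lambda-\xi/2=-3\lambda$.

*The next label is unpredictable.* The true conditional law $P_j^*(i,s)=\Pr(S_j=s\mid I=i,k_1,\dots,k_j)$ obeys the same recursion without deletion. Hence $P_J\le P_J^*$, and on $E_J$ we have $\frac1N\sum_{i,s}(P_J^*-P_J)(i,s)\le2J\eta$. Given $k_1,\dots,k_{J+1}$, the expectation in the lemma is at most
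$$\sum_s\Bigl|\frac1N\sum_iP_J^*(i,s)v_{k_{J+1}}(i)\Bigr|.$$
This is always at most 1, and on $E_J$ it is at most $\Psi_{J+1}+2J\eta$. Its expectation is therefore at most $J\eta+\eta+2J\eta\le4J\eta$. ∎

*Proof of Theorem 3.1.* Let $\mathcal X=[K]$, and let $p_k$ be the point mass at $k$. Define $\mathcal H=\{h_1,\dots,h_N\}$ from the vectors of Lemma A.3 as follows.

- For $\ell_1$ loss, take $\nu$ uniform on $\{\pm\kappa^{-1/2}\}$ and $h_i(k)=1\{v_k(i)>0\}$.
- For cross-entropy, take $\nu(\pm1)=1/(2\kappa)$, $\nu(0)=1-1/\kappa$ and $h_i(k)=(1+v_k(i))/2$.

By property (ii), each client has a model with zero local loss, whatever its label. Since $w_k^*(x)=1\{x=k\}$, we have $\bar h=y$.

Draw $I$ uniformly from $[N]$. Given $I$, draw the labels independently with $\mathbf E[2y(k)-1\mid I]=v_k(I)$. Let $\mathcal G$ be the event that $\mathcal L_p(h_I)$ satisfies the bound claimed for OPT. Under cross-entropy, $\mathcal L_p(h_I)$ is the fraction of $k$ with $v_k(I)=0$, so $\mathcal G$ holds almost surely by (iii). Under $\ell_1$ loss, $\mathcal L_p(h_I)$ is an average of $K$ independent Bernoulli variables with mean $(1-\kappa^{-1/2})/2$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le1/N$.

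Put $J=Tm$. List the cohorts in sequence, each in random order, and append an independent uniform test client $k^*$. Conditioned on the $J+1$ listed clients being distinct, the clients and their signed labels have the same law as in Lemma A.4 under the same conditioning. The two unconditioned laws thus differ in total variation by at most $(J+1)^2/K\le1/N$.

For a fixed seed, the algorithm can be simulated one label at a time by buffering the current cohort's labels. This uses $2^{B+m}\le W$ states. On sequences with repetitions, define the simulation arbitrarily.

Let $Z=(s_T,\mathcal I_T,k^*)$ and $Y=2y(k^*)-1$. Apply Lemma A.4, average over the seed, and then condition on $\mathcal G$. For every $[-1,1]$-valued $\phi$ and large $d$,
$$\mathbf E[\phi(Z)Y\mid\mathcal G]\le4J\eta+4/N\le\delta,$$
because $J\le N^{\xi^2/50}$, $\eta=N^{-3\xi^2/64}$ and $3/64>2/50$.

Let $\mu(Z)=\mathbf E[Y\mid Z,\mathcal G]$. Taking $\phi=\operatorname{sign}\mu$ gives $\mathbf E[\,|\mu(Z)|\mid\mathcal G]\le\delta$. The prediction $\hat h(k^*)$ is a function of $Z$. Its conditional $\ell_1$ loss is at least $(1-|\mu|)/2$. Its conditional cross-entropy is at least the binary entropy of $(1+\mu)/2$, which is at least $1-|\mu|$.

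The claimed lower bounds therefore hold on average over labelings drawn conditionally on $\mathcal G$. These labelings are independent of the seed and the cohorts, so one of them satisfies the theorem. ∎

## Appendix B. Proof of Theorem 3.2

We first give the form of rejection sampling that Algorithm 1 uses. It is a variant of the method of [18].

**Lemma B.1.** Let $P,Q$ be positive distributions on a finite set with $2^{-b}\le P/Q\le2^b$. Let $Z_1,Z_2,\dots$ be independent with law $Q$. Using extra randomness, one can select $j^*$ such that $Z_{j^*}\sim P$ and
$$\mathbf E\bigl[j^*Q(Z_{j^*})/P(Z_{j^*})\bigr]\le4b+2.$$

*Proof.* The level $L(z)=\lceil\log_2(P(z)/Q(z))\rceil$ takes at most $2b+1$ values. Draw a level $\ell$ with probability $c_\ell=P(L=\ell)$. Accept each $Z_j$ independently with probability
$$1\{L(Z_j)=\ell\}\,2^{-\ell}P(Z_j)/Q(Z_j)\le1,$$
and let $j^*$ be the first accepted index.

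Given $\ell$, the accepted value has law $P(\cdot\mid L=\ell)$, so $Z_{j^*}\sim P$ overall. Given $\ell$, the index has mean $2^\ell/c_\ell$, and $Q(Z_{j^*})/P(Z_{j^*})\le2^{1-\ell}$. Each level therefore contributes at most 2 to the expectation. ∎

*Proof of parts (a) and (b).* The pairs $(x_t,y_t)$ are i.i.d. with $x_t\sim p$. Let $\mathcal R(h)=\Pr(h(x_t)\ne y_t)$, extended linearly to distributions on $\mathcal H$, and let $h^*$ minimize it.

In part (a), $\mathcal R=\mathcal L_p$. In part (b), the selected client is $k$ with conditional probability $w_k^*(x_t)$ given $x_t$. In the original $\{0,1\}$ encoding, $\mathbf E[y_t\mid x_t]=\bar h(x_t)$. Since $h$ is binary, it follows that $\mathcal R(h)=\mathcal L_p(h,\bar h)$. In both parts it therefore suffices to prove
$$\mathbf E\,\mathcal R(\hat h)\le\frac{\mathcal R(h^*)}{1-\rho}+\epsilon.$$

For the analysis, use the $\pm1$ encoding and continue the process to time $T$ without freezing or aborting. Given all inputs, all labels and the earlier blocks, each block has law $P$. Hence the triples $(x_t,y_t,u_t)$ are i.i.d. with $\mathbf E[u_t\mid x_t,y_t]=\beta y_t$. Define
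$$C_t=\sum_{s\le t}\ln\frac{1+\beta u_sy_s}{1+\beta u_s\mu_s},\qquad G_t=\sum_{s\le t}\ln\frac{1+\rho\beta u_sh^*(x_s)}{1+\rho\beta u_s\mu_s}.$$
By (2), $G_t=\ln(|\mathcal H|\pi_t(h^*))\le d\ln2$. Since $\beta\le1/3$, every summand has absolute value at most $\ln2$. In particular, Lemma B.1 applies to each block.

*Storage.* Use the Elias code [22], which encodes $j$ in at most $\log_2j+2\log_2\log_2(2j)+1$ bits. The abort rule limits each stored code to $O(b)$ bits. The codes, the buffer and the bookkeeping therefore always fit in $\kappa d+O(\sqrt d)$ bits.

There are $O(\sqrt d)$ blocks. By Lemma B.1 and Markov's inequality, with probability $1-O(d^{-1/2})$ every block satisfies
$$j^*\le(4b+2)\,d\,P(Z_{j^*})/Q(Z_{j^*})\le4^b.$$
On this event there is no abort. Moreover, the total code length $n_t$ at the end of each block satisfies
$$n_t\le C_t/\ln2+O(\sqrt d\log d).\tag{4}$$

*Progress per stored bit.* Suppose that $u,y\in\{\pm1\}$, $\mathbf Eu=\beta y$ and $|z|\le1$. The power series of the logarithm gives
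$$\bigl|\mathbf E\ln(1+\beta uz)-\beta^2(yz-z^2/2)\bigr|\le\beta^4.$$
Condition on the earlier triples and on $(x_t,y_t)$, and abbreviate $h=h^*(x_t)$, $y=y_t$, $\mu=\mu_t$. The increment of $G_t-\rho^2C_t$ then has mean at least
$$
\begin{aligned}
&\beta^2\Bigl[\Bigl(\rho yh-\frac{\rho^2}2\Bigr)-\Bigl(\rho y\mu-\frac{\rho^2\mu^2}2\Bigr)-\rho^2\Bigl(\frac12-y\mu+\frac{\mu^2}2\Bigr)\Bigr]-4\beta^4\\
&\qquad=\rho\beta^2\bigl[(1-\rho)(1-y\mu)-(1-yh)\bigr]-4\beta^4.
\end{aligned}
$$
The terms in $\mu^2$ cancel, which is why one constant works for every class. Averaging over $(x_t,y_t)$ gives
$$2\rho\beta^2\bigl[(1-\rho)\mathcal R(\pi_{t-1})-\mathcal R(h^*)\bigr]-4\beta^4.$$

The increments are bounded. By Azuma's inequality and a union bound, with probability $1-o(1)$ their partial sums are within $O(\sqrt{d\log d})$ of the sums of their conditional means, for all $t\le T$. Put $\bar{\mathcal R}=\frac1\tau\sum_{t\le\tau}\mathcal R(\pi_{t-1})$. Combining this with $G_\tau\le d\ln2$ and (4), we have with probability $1-o(1)$
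$$2\rho\beta^2\tau\bigl[(1-\rho)\bar{\mathcal R}-\mathcal R(h^*)\bigr]\le4\beta^4\tau+(d-n_\tau/\kappa)\ln2+O(\sqrt d\log d).\tag{5}$$

*Stopping.* If $n_\tau\ge\kappa d$, the middle term on the right of (5) is nonpositive. In this case (4) also gives $\tau\ge C_\tau/\ln2\ge d/2$. Otherwise $\tau=T\ge d$, and the middle term is at most $d\le4\beta^4\tau$. In both cases,
$$\bar{\mathcal R}\le\frac{\mathcal R(h^*)}{1-\rho}+\frac{4\beta^2}{\rho(1-\rho)}+o(1)=\frac{\mathcal R(h^*)}{1-\rho}+\frac\epsilon2+o(1).$$
The final random draw has conditional expected risk $\bar{\mathcal R}$. The exceptional events contribute $o(1)$, since risks are at most 1. ∎

*Proof of part (c).* We use the standard Bayes mixture code. Assume $\mathrm{OPT}<\infty$, and let $h^*$ attain it. Obtain $(x_t,y_t)$ as in part (a), with labels in $\{0,1\}$. Choose $\beta\in(0,1)$ with
$$\beta-\log_2(1-\beta)\le\epsilon(1-1/\kappa)/2.$$
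Put $T=\lceil d/\beta\rceil$, $c=\log_2(2/\beta)$ and $\tilde h=(1-\beta)h+\beta/2$. Each $\tilde h$ has pointwise loss at most $c$, and $\mathcal L_p(\tilde h^*)\le\mathrm{OPT}-\log_2(1-\beta)$.

The formula
$$M_t(y_1,\dots,y_t)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\prod_{s\le t}2^{-l(\tilde h(x_s),y_s)}$$
defines a probability distribution on $\{0,1\}^t$ that is determined by the free information. Let $g_s$ be the posterior average of the $\tilde h$ after $s-1$ examples. Then
$$C_t:=-\log_2M_t(y_1,\dots,y_t)=\sum_{s\le t}l(g_s(x_s),y_s)\le d+\sum_{s\le t}l(\tilde h^*(x_s),y_s).\tag{6}$$

Freeze the state at the first time $\tau$ with $C_\tau\ge\kappa d$ or $\tau=T$. For $t\le\tau$, the observed labels are among the at most $2^{\kappa d+c}$ strings whose $M_t$-probability is at least $2^{-\kappa d-c}$. Storing $t$ and the rank among these strings preserves all observed labels in $\kappa d+O(\log d)$ bits. Output $\hat h=\frac1\tau\sum_{s\le\tau}g_s$.

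If $C_\tau\ge\kappa d$, then $d\le C_\tau/\kappa$ and $\tau\ge d/c$. Otherwise $\tau=T$ and $d\le\beta\tau$. In both cases $\tau=\Omega(d)$, and (6) gives
$$(1-1/\kappa)C_\tau\le\beta\tau+\sum_{s\le\tau}l(\tilde h^*(x_s),y_s).$$
Apply Azuma's inequality to both sums of losses, simultaneously for all $t\le T$, and use convexity of the loss. With probability $1-o(1)$,
$$(1-1/\kappa)\,\mathcal L_p(\hat h)\le\mathrm{OPT}+\beta-\log_2(1-\beta)+o(1).$$
Since $\mathcal L_p(\hat h)\le c$ always, the claim follows from the choice of $\beta$. ∎

## Appendix C. Limitation

The results are asymptotic in $d$ and worst-case over finite classes and client populations. The hard population has exponentially many clients, so repeated participation is rare. The proof also needs future cohorts to be unknown to the server. We do not settle polynomial-size populations or schedules known in advance.

The theorems of [5] concern the full ensemble, its claims of negligible overhead concern communication and client-side costs, and its experiments use at most 100 clients. Our lower bound contradicts none of these. It limits how far the guarantee extends under client sampling.

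Finally, our algorithms use exact input distributions and exponential computation within a round. They establish the optimal state size, and we leave efficient versions open.
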